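# A sharp threshold for the 0.234 rule on spherically constrained target densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Random walk Metropolis algorithm with isotropic Gaussian proposals for a product density $\prod_i f(x_i)$ restricted to the ball of radius $\sqrt d$. We assume that $f$ is positive and bounded, that the constraint binds and that a Fisher information is finite. Performance is measured by the limiting first-order efficiency as $d\to\infty$. Neal and Roberts suggested that the optimal acceptance rate is 0.234 when the modes of $f$ lie between $-1$ and $1$. We show that this is false, but that $\pm1$ is the exact threshold for tuning by acceptance rate to be reliable. For modes in $[-1,1]$, the infimum of the optimal acceptance rate is about 0.153 and the infimum of the relative efficiency of the 0.234 rule is about 0.936. Both constants are identified exactly through the Airy function. For modes in $[-r,r]$ with any $r>1$, both infima are 0.

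*AMS subject classification.* Primary 65C05; secondary 60E15, 60F05.

*Keywords:* Random walk Metropolis algorithm, optimal scaling, spherical constraint, Fisher information, Airy function.

## 1 Introduction

The proposal variance of a Random walk Metropolis (RWM) algorithm is usually chosen by monitoring the proportion of accepted moves. The justification comes from Roberts *et al.* (1997), who proved that for smooth product densities in high dimensions the best proportion is $a_0=0.2338\ldots$. For any other target, one wants to know how much efficiency this choice can lose.

Conditions under which $a_0$ is optimal, or is an upper bound for the optimal rate, are given by Sherlock and Roberts (2009), Sherlock (2013) and Yang *et al.* (2020). Other optimal rates occur for badly scaled components (Bédard, 2008) and for discontinuous product densities, where the rate is $e^{-2}$ (Neal *et al.*, 2012). Shkeir and Grafke (2026) study tangent proposals for Gaussian measures on the surface of a shifted sphere.

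Neal and Roberts (2007) restricted a product density $\prod_i f(x_i)$ to the solid ball $d^{-1}\sum_i x_i^2\le1$. They proved that $a_0$ is optimal when $f$ is constant or is a centred Gaussian density with variance greater than 1. For other $f$ they used simulation. They observed optimal rates close to $a_0$ when the modes of $f$ lay between $-1$ and $1$, and suggested that their result extends to that case. With modes outside this interval the observed optimal rates were lower, but tuning to $a_0$ lost little, and they concluded that it performs well in general. We know of no later treatment of either suggestion.

We determine exactly how much of this picture is true. Under the regularity conditions of Section 2, with a binding constraint, and for the limiting first-order efficiency, the worst cases are as follows to three decimal places.

| Modes of $f$ | Infimum of the optimal acceptance rate | Infimum of the relative efficiency at $a_0$ | |
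|---|---|---|---|
| at $0$ | 0.204 | 0.993 | Theorem 4.1 |
| in $[-1,1]$ | 0.153 | 0.936 | Theorem 5.1 |
| in $[-r,r]$, any $r>1$ | 0 | 0 | Theorem 6.1 |

Every entry is approached by log-concave densities. The middle row is the main result. Its proof combines a lower bound on Fisher information, which has the best leading constant, with comparison inequalities for acceptance curves.

Section 2 defines the targets and the criterion. Section 3 computes the limiting acceptance rate and sets up the comparisons. Sections 4, 5 and 6 treat the three rows of the table, and Section 7 is a summary.

## 2 Target densities

The targets are

$$\pi_d(\mathbf x)\propto 1\Big\{\frac1d\sum_{i=1}^d x_i^2\le1\Big\}\prod_{i=1}^d f(x_i).$$

Call $f:\mathbb R\to(0,\infty)$ *admissible* if it is bounded and locally absolutely continuous, and there is $\mu>0$ for which the probability density $p(x)\propto f(x)e^{-\mu x^2/2}$ satisfies

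$$\int x^2p(x)\,dx=1,\qquad I=\int s(x)^2p(x)\,dx<\infty,\qquad\text{where } s=-p'/p .$$

The second moment decreases strictly in $\mu$, so $\mu$ is unique. A positive probability density $f$ with finite Fisher information is admissible exactly when its second moment exceeds 1. This is what we mean by a binding constraint. Constant $f$ is also admissible.

Let $X\sim p$. If $w$ is locally Lipschitz and $w'$ has polynomial growth, integration by parts gives

$$\mathbb E[s(X)w(X)]=\mathbb E[w'(X)].\tag{2.1}$$

In particular $\mathbb E[Xs(X)]=1$, and so $I\ge1$.

For $r\ge0$, let $\mathcal F_r$ consist of the admissible $f$ that are nondecreasing on $(-\infty,-r]$ and nonincreasing on $[r,\infty)$. This is our meaning of "modes in $[-r,r]$". The shape of $f$ inside the interval is unrestricted.

The algorithm starts from $\mathbf X_0\sim\pi_d$ and proposes $\mathbf Y=\mathbf X_0+l\mathbf Z/\sqrt d$, where $\mathbf Z$ is standard normal and $l>0$. It accepts with probability $1\wedge\pi_d(\mathbf Y)/\pi_d(\mathbf X_0)$. As in Section 5 of Neal and Roberts (2007), the criterion is the first-order efficiency $d\,\mathbb E[(X_{1,1}-X_{0,1})^2]$.

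We shall see that, as $d\to\infty$, the acceptance rate tends to a limit $a_f(l)$ and the efficiency tends to $l^2a_f(l)$, which has a unique maximiser $\hat l$. Define

$$\hat a_f=a_f(\hat l),\qquad \operatorname{eff}_f(a)=\frac{l^2a}{\hat l^{\,2}\hat a_f}\quad\text{where } a_f(l)=a .$$

Thus $\operatorname{eff}_f(a)$ is the relative efficiency of tuning to the rate $a$. The standard normal density and distribution function are denoted by $\phi$ and $\Phi$.

## 3 Acceptance rates

### 3.1 Radial component

Let $W,\eta$ be independent $N(0,1)$ variables. For $\tau\in\mathbb R$ and $\sigma\ge0$ put

$$W'=\tau W+\sigma\eta,\qquad N=\max(|W|,|W'|),\qquad A(t)=e^{-t^2/2}\,\mathbb E[e^{-tN}].\tag{3.1}$$

The law of $N$ does not depend on the sign of $\tau$. With $U=(W+W')/2$ and $V=(W-W')/2$ we have $N=|U|+|V|$. Write $\rho^2=\tau^2+\sigma^2$.

To an admissible $f$ we attach the parameters

$$\tau=\frac{2\mu}I-1,\qquad\sigma=\frac{2\mu\sqrt{I-1}}I.\tag{3.2}$$

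The variances $\sigma_U^2,\sigma_V^2$ and the covariance $\gamma$ of $(U,V)$ then satisfy

$$\sigma_U^2=\frac{\mu^2}I,\qquad\sigma_V^2=1+\frac{\mu^2-2\mu}I,\qquad\gamma=\frac{\mu(1-\mu)}I,\qquad\rho^2=1-4\gamma.\tag{3.3}$$

**Proposition 3.1** *For admissible $f$ and $l>0$, the acceptance rate converges to $a_f(l)=A(l\sqrt I/2)$, and the first-order efficiency converges to $l^2a_f(l)$.*

The proof uses the standard tilting argument for conditioned sums (see Diaconis and Freedman, 1988), and differentiability in quadratic mean as in Durmus *et al.* (2017). The limit is the mean of a product of two correlated Metropolis factors, a form which also arises for delayed acceptance (Sherlock *et al.*, 2021).

**Proof.** Under $P$, let $X_1,X_2,\ldots$ be independent with density $p$. Put $T_n=\sum_{i\le n}(1-X_i^2)/2$, $v=\operatorname{Var}T_1$ and $\chi(x)=e^{-\mu x}1\{x\ge0\}$. Then $\pi_d$ has density $\chi(T_d)/\mathbb E_P\chi(T_d)$ with respect to $P$.

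The local limit theorem of Stone (1965) states that, for each $\delta>0$ and uniformly in $x$,

$$\sqrt n\,P(x\le T_n<x+\delta)-\delta v^{-1/2}\phi(x/\sqrt{nv})\to0 .$$

Summing over intervals shows that $\sqrt d\,\mathbb E_P\chi(T_d)$ has a positive limit, that $T_d\Rightarrow Exp(\mu)$ under $\pi_d$, and that $\sup_x\mathbb E_P\chi(x+T_n)=O(n^{-1/2})$. Hence the marginal law under $\pi_d$ of either half of the components has a density with respect to $P$ that is bounded uniformly in $d$. By treating the two halves separately, we may transfer convergence in probability of sums from $P$ to $\pi_d$.

Since $\sqrt p$ has a square integrable derivative, the family $p(x+\theta z)\phi(z)$ is differentiable in quadratic mean at $\theta=0$, with score $-s(x)z$. Local asymptotic normality (van der Vaart, 1998, Theorem 7.2) therefore gives, under $\pi_d$,

$$\Lambda_d:=\sum_i\log\frac{p(X_i)}{p(Y_i)}=\frac l{\sqrt d}\sum_i s(X_i)Z_i+\frac{l^2I}2+o_p(1).$$

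Also

$$\Delta_d:=\frac{|\mathbf Y|^2-|\mathbf X|^2}2=\frac l{\sqrt d}\sum_iX_iZ_i+\frac{l^2}2+o_p(1).$$

The averages of $X_i^2$, $X_is(X_i)$ and $s(X_i)^2$ converge in probability to $1$, $1$ and $I$. Conditioning on $\mathbf X$, we obtain $(T_d,\Delta_d,\Lambda_d)\Rightarrow(T,\Delta,\Lambda)$, where $\Delta=l\xi+l^2/2$ and $\Lambda=l\zeta+l^2I/2$. Here $(\xi,\zeta)$ is centred Gaussian with variances $1,I$ and covariance 1, and is independent of $T\sim Exp(\mu)$.

The acceptance probability is $1\{\Delta_d\le T_d\}(1\wedge e^{\mu\Delta_d-\Lambda_d})$. Its mean converges to

$$\mathbb E\big[e^{-(\mu\Delta)_+-(\Lambda-\mu\Delta)_+}\big]=\mathbb E\big[e^{-\Lambda/2}e^{-(|\mu\Delta|+|\Lambda-\mu\Delta|)/2}\big].$$

The factor $e^{-\Lambda/2}$ is $e^{-l^2I/8}$ times the change of measure which centres both $\Delta$ and $\Lambda$. This gives (3.1), with $W=\zeta/\sqrt I$ and $U=\mu\xi/\sqrt I$.

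Finally, by exchangeability the first-order efficiency is $l^2\,\mathbb E[d^{-1}|\mathbf Z|^2;\text{ accept}]$, and $d^{-1}|\mathbf Z|^2\to1$ in $L^1$. □

### 3.2 Relative efficiency

For any curve (3.1), let $L(t)=\mathbb E[e^{-tN}]$, and let $\mathbb E_t$ denote expectation with weight $e^{-tN}/L(t)$. Put

$$G=-\log A,\qquad m(t)=t\,\mathbb E_tN,\qquad D(t)=tG'(t)=t^2+m(t).$$

The function $G$ increases from 0 to $\infty$, so we may define $\mathcal D=D\circ G^{-1}$.

**Lemma 3.2** *The function $m$ is nondecreasing. Hence $\mathcal D$ increases strictly from $0$ to $\infty$.*

**Proof.** Cordero-Erausquin *et al.* (2004) proved that the standard Gaussian measure of $e^uC$ is log-concave in $u$ for every symmetric convex set $C$. Thus $\mathbb P(N\le e^u)$ is log-concave, and so is the convolution

$$L(e^v)=\int e^{u-e^u}\,\mathbb P(N\le e^{u-v})\,du .$$

Its logarithmic derivative is $-m(e^v)$. □

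The derivative of $\log(t^2A(t))$ with respect to $g=G(t)$ is $2/\mathcal D(g)-1$. Therefore the optimal acceptance rate is unique. It equals $e^{-\hat g}$, where $\mathcal D(\hat g)=2$, and

$$\operatorname{eff}(e^{-g})=\exp\Big\{-\int_g^{\hat g}\Big(\frac2{\mathcal D(u)}-1\Big)du\Big\}.\tag{3.4}$$

The functions $G$ and $D$ are jointly continuous in $(t,\tau,\sigma)$ and strictly increasing in $t$. Hence the optimal rate and $\operatorname{eff}(a)$ are continuous in $(\tau,\sigma)$.

A subscript 0 refers to the classical case $N=|W|$. With $h(t)=\phi(t)/\Phi(-t)$,

$$A_0(t)=2\Phi(-t),\qquad G_0'=h,\qquad D_0(t)=th(t),$$

and the optimum is at $g_0=-\log a_0$. We use the facts that $h'=h(h-t)$, that $t<h(t)<t+1/t$, and that $h$ is convex (Sampford, 1953).

**Lemma 3.3** *For every curve (3.1), $\mathcal D\le\mathcal D_0$.*

**Proof.** Suppose that $A(t)=2\Phi(-u)$. Since $N\ge|W|$, we have $t\le u$. Now

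$$-tA'(t)+(1-u^2)A(t)=e^{-t^2/2}\,\mathbb E\big[(1+t^2-u^2+tN)e^{-tN}\big].$$

As a function of $tN$, the integrand increases up to $u^2-t^2$ and then decreases. Replacing $tN$ by $\max(t|W|,u^2-t^2)$ therefore gives the upper bound

$$M(t)=e^{t^2/2-u^2}\{2\Phi(u^2/t-t)-1\}+2t\phi(u^2/t)+2(1-u^2)\Phi(-u^2/t).$$

For fixed $u$ and $t\le u$, differentiation gives $M'(t)=te^{t^2/2-u^2}\{2\Phi(u^2/t-t)-1\}\ge0$. Hence $M(t)\le M(u)=2u\phi(u)+(1-u^2)A(t)$. Thus $-tA'(t)\le2u\phi(u)$, that is, $D(t)\le D_0(u)$. □

**Corollary 3.4** *Suppose that $\mathcal D\ge\mathcal D_1$ on $[g_0,\infty)$, where $\mathcal D_1$ is positive and strictly increasing there, and $\mathcal D_1(g_1)=2$ for some $g_1\ge g_0$. Define $\operatorname{eff}_1$ by (3.4) with $(\mathcal D_1,g_1)$ in place of $(\mathcal D,\hat g)$. Then the optimal acceptance rate lies in $[e^{-g_1},a_0]$, and*

$$\operatorname{eff}(a)\ge\min\{\operatorname{eff}_0(a),\operatorname{eff}_1(a)\}\qquad(a\le a_0).$$

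*In particular $\operatorname{eff}(a_0)\ge\operatorname{eff}_1(a_0)$.*

**Proof.** The two bounds on $\mathcal D$ give $g_0\le\hat g\le g_1$. In (3.4), use $\mathcal D\ge\mathcal D_1$ if $g\le\hat g$ and $\mathcal D\le\mathcal D_0$ if $g>\hat g$. □

## 4 Modes at the origin

**Theorem 4.1** *Over $f\in\mathcal F_0$, the infima of $\hat a_f$ and $\operatorname{eff}_f(a_0)$ are the values of these quantities for the curve $A(t)=\{2\Phi(-t/\sqrt2)\}^2$. They are approximately $0.204$ and $0.993$, and are approached by symmetric log-concave densities.*

We compare $(U,V)$ with a pair of independent variables. Put $K=D-2G=m+2\log L$.

**Lemma 4.2** *For every curve (3.1),*

$$K(t)\ge K_0(\sigma_Ut)+K_0(\sigma_Vt).\tag{4.1}$$

*If $\gamma\ge0$, then $\mathcal D(g)\ge2\mathcal D_0(g/2)$ for all $g>0$.*

**Proof.** By continuity we may assume that $(U,V)$ is nondegenerate. Fix $t,\sigma_U,\sigma_V$, and regard $L$, $m$ and $K=m+2\log L$ as functions of the covariance $\gamma$. At $\gamma=0$ there is equality in (4.1).

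Let $S=\operatorname{sign}(UV)$. The Gaussian identity $\partial_\gamma\mathbb E[F(U,V)]=\mathbb E[\partial_u\partial_vF(U,V)]$ gives

$$\partial_\gamma\log L=t^2\,\mathbb E_tS.\tag{4.2}$$

Since $m=-t\,\partial_t\log L$, it follows that $\partial_\gamma K=t^3\operatorname{Cov}_t(S,N)$.

Put $\kappa=\gamma/(\sigma_U^2\sigma_V^2-\gamma^2)$. Under $\mathbb E_t$, the density of $(|U|,|V|)$ is a function of $u$, times a function of $v$, times $\cosh(\kappa uv)$. It is log-supermodular. By the FKG inequality (see Karlin and Rinott, 1980), increasing functions of $(|U|,|V|)$ have nonnegative covariance. Moreover $\mathbb E_t[S\mid|U|,|V|]=\tanh(\kappa|U||V|)$. Hence $\gamma\,\partial_\gamma K\ge0$, which proves (4.1).

Now suppose that $\gamma\ge0$. From (4.2), $\mathbb E_tS\le1$ and $\sigma_U^2+\sigma_V^2+2\gamma=1$, we obtain

$$G(t)\ge G_0(\sigma_Ut)+G_0(\sigma_Vt).\tag{4.3}$$

The derivative of $\mathcal D_0$ at $G_0(t)$ is $1+m_0(t)=1+t(h(t)-t)$, which is nondecreasing and less than 2. So $\mathcal D_0(g)-2g$ is convex and decreasing. Jensen's inequality, (4.1) and (4.3) give $\mathcal D(g)-2g\ge2\{\mathcal D_0(g/2)-g\}$. □

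**Proof of Theorem 4.1.** If $f\in\mathcal F_0$ then $xs(x)\ge\mu x^2$. Hence $\mu\le1$ by (2.1), and $\gamma\ge0$. The function $2\mathcal D_0(g/2)$ belongs to the curve in the theorem, so Lemma 4.2 and Corollary 3.4 give the lower bounds.

For sharpness take $f(x)=\exp\{-k(|x|-R)_+\}$ with $k=1/(2\phi(R))$, and let $R\to\infty$. Since $f\to1$ boundedly, $f$ is eventually admissible and $\mu\to1$. Also

$$\mathbb P(|X|>R)\sim\frac{2e^{-\mu R^2/2}}{k\sqrt{2\pi}},\qquad1-\mu=k\,\mathbb E[|X|;|X|>R]=O(Re^{-\mu R^2/2}).$$

Thus $(1-\mu)R^2\to0$, and $I-2\mu+\mu^2=k^2\,\mathbb P(|X|>R)\to1$. Hence $I\to2$ and $(\tau,\sigma)\to(0,1)$, which gives the stated curve. □

## 5 Modes within the constraint

### 5.1 The extremal density

The worst case in $\mathcal F_1$ is concentrated in a thin layer around $x=1$. We begin by constructing its profile from the Airy function $\operatorname{Ai}$.

For $z\in[0.575,0.58]$, let $R=-\operatorname{Ai}'(-z)/\operatorname{Ai}(-z)>0$, and let $k$ be the unique positive root of $4k^3+4zk^2-4Rk-1=0$. Put

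$$b=4k^3,\qquad c=2kR,\qquad J=4zk^2,\qquad\text{so that}\quad J=1+2c-b.\tag{5.1}$$

At the two endpoints $R$ is $0.37648$ and $0.37289$, and $3b^2-2J(c^2+J)-2bc$ is $0.031$ and $-0.013$. We may therefore fix $z$ such that

$$3b^2=2J(c^2+J)+2bc.\tag{5.2}$$

Numerically $z\approx0.5785$, $b\approx1.018$, $c\approx0.474$ and $J\approx0.9296$.

A subscript $*$ refers to the curve (3.1) with $\tau=1$ and $\sigma=\sigma_*=2/\sqrt J$. Thus

$$A_*(t)=e^{-t^2/2}\,\mathbb E\exp\big\{-t\max(|W|,|W+2J^{-1/2}\eta|)\big\}.$$

**Theorem 5.1** *We have*

$$\inf_{f\in\mathcal F_1}\hat a_f=\hat a_*\approx0.153,\qquad\inf_{f\in\mathcal F_1}\operatorname{eff}_f(a_0)=\operatorname{eff}_*(a_0)\approx0.936 .$$

*Both infima are approached along a sequence of log-concave densities, each with a unique mode in $(0,1)$.*

The proof also shows how far a different tuning rule can improve on $a_0$.

**Corollary 5.2** *For every $f\in\mathcal F_1$, $\operatorname{eff}_f(0.19)>0.983$. No fixed acceptance rate has relative efficiency at least $0.985$ throughout $\mathcal F_1$.*

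We record the numerical values that are needed. With $\Psi=\Phi-\frac12$, $\sigma=\sigma_*$ and $\rho^2=1+\sigma_*^2$, the density of $N_*$ at $n>0$ is

$$2\phi(n)\Psi\Big(\frac{2n}\sigma\Big)+\frac2\rho\,\phi\Big(\frac n\rho\Big)\Big\{\Psi\Big(\frac{\sigma n}\rho\Big)+\Psi\Big(\frac{(\sigma^2+2)n}{\sigma\rho}\Big)\Big\}.$$

One-dimensional quadrature gives the following values.

| $t$ | $\mathbb E[e^{-tN_*}]$ | $\mathbb E[N_*e^{-tN_*}]$ | $\mathbb E[N_*^2e^{-tN_*}]$ | $A_*(t)$ |
|---|---|---|---|---|
| $3/4$ | 0.319 | 0.381 | 0.658 | 0.241 |
| $1$ | 0.241 | 0.254 | 0.387 | 0.146 |

The maximum of $t^2A_*(t)$ is $0.1462$, at $t=0.978$. The rates $a_0$ and $0.19$ occur at $t=0.765$ and $t=0.870$.

The profile is

$$q(y)=\begin{cases}\operatorname{Ai}(-z-ky)^2/\operatorname{Ai}(-z)^2&y\le0,\\ e^{-y}&y>0.\end{cases}$$

Write $\omega=-q'/q$ on $(-\infty,0]$. Airy's equation gives

$$\omega(0)=-c,\qquad2\omega'-\omega^2=J+by.\tag{5.3}$$

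**Lemma 5.3** *The function $\Omega(v)=-\omega(-v)$ is increasing on $[0,\infty)$, and $0<\Omega(v)\le0.48+0.58v$. After normalisation, $q$ has mean $0$ and Fisher information $J$.*

**Proof.** The zeros $x_j$ of $\operatorname{Ai}$ are real and less than $-2$, and its Hadamard product gives $(\log\operatorname{Ai})''(x)=-\sum_j(x-x_j)^{-2}$. Hence $\Omega$ is increasing and concave. Since $\Omega(0)=c$ and $\Omega'(0)=(c^2+J)/2$, the bounds follow.

Put $Q=(\omega^2+J+by)q$ on $y\le0$. By (5.3),

$$Q'=bq,\qquad(yQ+2\omega q)'=(2J+3by)q,\qquad(2\omega q)'=(J+by-\omega^2)q .$$

Integrate these over $(-\infty,0]$. The first gives $M:=\int_{-\infty}^0q=(c^2+J)/b$. The second gives $\int_{-\infty}^0|y|q=(2JM+2c)/(3b)$, which is 1 by (5.2). So the mean is 0. The third gives $\int_{-\infty}^0\omega^2q=JM-b+2c$. Adding the contribution 1 from $y>0$ gives $J(M+1)$, and $M+1$ is the total mass. □

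### 5.2 Fisher information

The next result is the only place where the lower bounds of Theorem 5.1 use the position of the modes.

**Proposition 5.4** *If $f\in\mathcal F_1$, then $I\ge J\mu^2-1$ and $I\ge\frac34\mu^2$.*

We use test functions in the variational formula for Fisher information, following the approach of Huber (1964) to least favourable distributions.

**Proof.** Let $w$ be odd, satisfy the conditions of (2.1), and be nonpositive on $[1,\infty)$. Then $I=\mathbb E[(s^2-2sw+2w')(X)]$. Since $f\in\mathcal F_1$, we have $s(x)\operatorname{sign}(x)\ge\mu|x|$ for almost all $|x|>1$. Minimising over $s$ pointwise gives $I\ge\mathbb E\,\Gamma(|X|)$, where

$$\Gamma(x)=\begin{cases}2w'-w^2&0\le x<1,\\ \mu^2x^2-2\mu xw+2w'&x>1.\end{cases}$$

Put $y=\mu(x^2-1)/2$ and $Y=y(X)$. As $\mathbb EY=0$, for every constant $\nu$,

$$I\ge\mathbb E[\Gamma(|X|)-\nu Y].\tag{5.4}$$

We prove that $I\ge\frac34\mu^2$ when $\mu\le7/3$, and that $I\ge J\mu^2-0.95$ when $\mu\ge7/3$. This is sufficient, because $0.95<(J-\frac34)(7/3)^2<1$.

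*The case $\mu\le7/3$.* If $\mu\le2/\sqrt3$, use $I\ge1$. Otherwise let $\beta=1+\mu/8$ and $\nu=2\beta\mu$. Take $w=\beta\mu^2(x^3-x)/6$ on $[0,1]$ and $w=0$ on $(1,\infty)$. For $x<1$,

$$\Gamma-\nu y=\tfrac23\beta\mu^2-w^2\ge\mu^2\Big(\frac{2\beta}3-\frac{\beta^2\mu^2}{243}\Big)\ge\tfrac34\mu^2 .$$

The last step holds because the bracket is concave in $\mu$ and exceeds $3/4$ at $2/\sqrt3$ and at $7/3$.

For $x>1$, $\Gamma-\nu y=\mu^2(1-y/4)$. Given $|X|>1$, the density of $Y$ is proportional to $e^{-y}\{f(x)+f(-x)\}/x$, and the factor multiplying $e^{-y}$ is nonincreasing. Hence $\mathbb E[Y\mid|X|>1]\le1$, and (5.4) gives $I\ge\frac34\mu^2$.

*The case $\mu\ge7/3$.* Take $\nu=b\mu^2+2(1+c)\mu$ and

$$w(x)=\begin{cases}x\{\mu\,\omega(y)+\frac34y\}&0\le x\le1,\\ -c\mu-\frac12b\mu^2(x-1)&x>1.\end{cases}$$

This function is continuous and vanishes at 0. For $x>1$, (5.1) gives

$$\Gamma-\nu y-J\mu^2=\mu^2(x-1)^2(b\mu/2-c)\ge0 .$$

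For $x<1$ put $v=-y$, so that $x^2=1-2v/\mu$. By (5.1) and (5.3),

$$\Gamma-\nu y-J\mu^2=2\mu\{bv^2+(b-c)v-\Omega\}+\tfrac32\mu x^2(1-v\Omega)-\tfrac9{16}x^2v^2-\tfrac32v .$$

The right side decreases in $\Omega=\Omega(v)$. Insert $\Omega\le0.48+0.58v$, $b\ge1.01$ and $b-c\ge0.53$. Use $x^2=1-2v/\mu$ in the second term and $x^2\le1$ in the third. The resulting lower bound is

$$2\mu(0.27-0.41v+0.575v^2)-4.5v+0.8775v^2+1.74v^3 .$$

The quadratic in brackets is positive, so we may replace $\mu$ by $7/3$. Since $v^3\ge1.2v^2-0.36v$ for $v\ge0$, the expression is at least

$$1.26-7.05v+5.64v^2>-0.95 .$$

Now apply (5.4). □

### 5.3 Comparison of acceptance curves

We use the following observation twice. If $F_1,F_2\ge0$ are bounded functions on $(0,\infty)$ and $F_1$ is a nondecreasing function times $F_2$, then

$$\int e^{-tv}F_1(v)\,dv\Big/\int e^{-tv}F_2(v)\,dv\quad\text{is nonincreasing in }t>0.\tag{5.5}$$

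Indeed, the derivative is minus the covariance of two nondecreasing functions of $v$.

**Lemma 5.5** *Let $0\le\tau\le1$, $\sigma>0$ and $\rho\ge1$. Then $\mathbb P(|W'|>|W|\mid N=n)$ is nondecreasing in $n$.*

**Proof.** In the $(W,\eta)$ plane, $\{N\le1\}$ is a centred parallelogram. Let $r_1\le r_2$ be the distances of its vertices from the origin. Let $S_1$ and $S_2$ be its sides on the lines $W=1$ and $W'=1$. These lines are at distances $d_1=1$ and $d_2=1/\rho\le d_1$ from the origin.

Since $\tau\le1$ and $\tau/\rho^2\le1$, each side contains the foot of the perpendicular from the origin. The length of $\{u\in S_i:|u|^2\le v\}$ is therefore

$$\ell_i(v)=\sum_{j=1}^2\sqrt{\big(\min(v,r_j^2)-d_i^2\big)_+}\,.$$

For $v>d_1^2$,

$$\frac{\ell_i'(v)}{\ell_i(v)}=\begin{cases}\dfrac1{2(v-d_i^2)}&v<r_1^2,\\[2mm] \dfrac1{2\sqrt{v-d_i^2}\,\big(\sqrt{v-d_i^2}+\sqrt{r_1^2-d_i^2}\big)}&r_1^2<v<r_2^2,\\[2mm] 0&v>r_2^2 .\end{cases}$$

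Each expression is nondecreasing in $d_i$, and $\ell_1$ vanishes for $v\le d_1^2$. Hence $\ell_1/\ell_2$ is nondecreasing.

The odds against $|W'|>|W|$, given $N=n$, are a constant multiple of

$$\frac{\int_{S_1}e^{-n^2|u|^2/2}du}{\int_{S_2}e^{-n^2|u|^2/2}du}=\frac{\int e^{-n^2v/2}\ell_1(v)\,dv}{\int e^{-n^2v/2}\ell_2(v)\,dv}.$$

By (5.5), this is nonincreasing in $n$. □

**Lemma 5.6** *If $|\tau|\le1$, $\rho\ge1$ and $0<\sigma\le\sigma_*$, then $\mathcal D\ge\mathcal D_*$ on $[g_0,\infty)$.*

**Proof.** We may take $\tau\ge0$. First increase $\tau$ to 1, and then increase $\sigma$ to $\sigma_*$. A dot denotes the derivative along this path, with $t$ fixed. Put $H=D-G=t^2/2+t\,\mathbb E_tN+\log L$. Differentiating under the expectations gives

$$\dot G=t\,\mathbb E_t\dot N,\qquad\dot H=-t^2\operatorname{Cov}_t(N,\dot N).\tag{5.6}$$

By symmetry,

$$\mathbb E[\dot N\mid N=n]=\mathbb P(|W'|>|W|\mid N=n)\;\mathbb E[\dot W'\mid W'=n,\,|W|<n].\tag{5.7}$$

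We claim that (5.7) is nonnegative and nondecreasing in $n$. Lemma 5.5 deals with the first factor.

On the first part of the path $\dot W'=W$. The second factor is then the mean of $w\tanh(\tau nw/\sigma^2)$ under the density proportional to

$$e^{-\rho^2w^2/(2\sigma^2)}\cosh(\tau nw/\sigma^2),\qquad0<w<n .$$

These densities increase with $n$ in likelihood ratio order. The function being averaged is nonnegative and nondecreasing in both $w$ and $n$. So the claim holds on this part.

On the second part $\tau=1$ and $\dot W'=\eta$. The second factor is the mean of a normal law with mean $\sigma n/\rho^2$ and variance $\rho^{-2}$, truncated to $(0,2n/\sigma)$. These laws also increase in likelihood ratio order, and the claim follows.

The weight $e^{-tN}$ does not change conditional expectations given $N$. Hence (5.6) gives $\dot G\ge0$ and $\dot H\le0$, so that

$$G(t)\le G_*(t),\qquad H(t)\ge H_*(t)\qquad(t>0).\tag{5.8}$$

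Next,

$$H_*'(t)=t(1-\operatorname{Var}_tN_*)\ge t\{1-\mathbb E_t(N_*-1)^2\}=-t\,\mathbb E_t[N_*(N_*-2)].$$

The function $\mathbb E[N_*(N_*-2)e^{-t(N_*-2)}]$ decreases in $t$. By the table in Section 5.1 it is negative at $t=3/4$, since $0.658<2\times0.381$. Thus $H_*$ is increasing on $[3/4,\infty)$.

Let $g\ge g_0$, and define $t,t_*$ by $G(t)=G_*(t_*)=g$. By (5.8) and $A_*(3/4)>a_0$, we have $t\ge t_*\ge3/4$. Therefore

$$\mathcal D(g)-g=H(t)\ge H_*(t)\ge H_*(t_*)=\mathcal D_*(g)-g.\qquad\square$$

When $\tau>1$ a cruder bound is enough.

**Lemma 5.7** *If $\tau>1$ and $\sigma_U+\sigma_V\le\sqrt3$, then $\mathcal D(g)\ge(g-0.24)/0.8$ for all $g>0$.*

**Proof.** Write $W=\theta W'+(\sigma/\rho)\eta'$, where $\theta=\tau/\rho^2\in(0,1)$ and $\eta'$ is standard normal and independent of $W'$. Then $\mathbb P(N\le n)/\mathbb P(|W'|\le n)$ is the mean of

$$\mathbb P\big(|\theta u+\sigma\eta'/(\rho n)|\le1\big)$$

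under the density proportional to $e^{-n^2u^2/(2\rho^2)}$ on $0<u<1$. The displayed probability is nondecreasing in $n$ and nonincreasing in $u$, while the law of $u$ decreases stochastically in $n$. Hence the ratio is nondecreasing.

By (5.5), $L(t)/L_0(\rho t)$ is nonincreasing. Thus $m(t)\ge m_0(\rho t)\ge m_0(t)$. The tangent at $t=1$ to the convex function $th(t)$ now gives

$$D(t)\ge th(t)\ge2.326\,t-0.801 .$$

The convexity of $h$ also gives $K_0(t)=th(t)-2\int_0^th\ge-h(0)t=-\sqrt{2/\pi}\,t$. By (4.1),

$$2G(t)\le D(t)+\sqrt{6/\pi}\,t\le D(t)+1.382\,\frac{D(t)+0.801}{2.326}\le1.6\,D(t)+0.48.\qquad\square$$

**Proof of Theorem 5.1.** Let $f\in\mathcal F_1$. There are three cases.

If $\mu\le1$, then $\gamma\ge0$ and Lemma 4.2 applies.

If $1<\mu\le I$, then $|\tau|\le1$, $\rho>1$ and $\sigma>0$ by (3.2) and (3.3). Proposition 5.4 gives

$$\frac{\sigma^2}4=\frac{\mu^2(I-1)}{I^2}\le\frac{\mu^2}{I+1}\le\frac1J,$$

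so Lemma 5.6 applies.

If $\mu>I$, then $\tau>1$. Proposition 5.4 and (3.3) give $\sigma_U^2\le4/3$ and $\sigma_V^2\le\sigma_U^2-1\le1/3$, so Lemma 5.7 applies.

Corollary 3.4 therefore holds with the following functions and values.

| Case | $\mathcal D_1(g)$ | $e^{-g_1}$ | $\operatorname{eff}_1(a_0)$ | $\operatorname{eff}_1(0.19)$ |
|---|---|---|---|---|
| $\mu\le1$ | $2\mathcal D_0(g/2)$ | 0.204 | 0.993 | 0.998 |
| $1<\mu\le I$ | $\mathcal D_*(g)$ | 0.153 | 0.936 | 0.984 |
| $\mu>I$ | $(g-0.24)/0.8$ | 0.159 | 0.946 | 0.989 |

The middle row is the smallest in each column. Hence $\hat a_f\ge\hat a_*$ and $\operatorname{eff}_f(a_0)\ge\operatorname{eff}_*(a_0)$.

For sharpness, let $n\ge2$, put $r_n=1-n^{-2}$ and $y=n(x-r_n)$, and take

$$f_n(x)\propto q(y)\exp(y-y^2/n^2).$$

By Lemma 5.3, $q(y)e^y$ is log-concave, strictly increasing for $y<0$ and constant for $y>0$. So $f_n$ is a log-concave density with unique mode $r_n$.

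Under the tilt $\mu=n\theta$, the variable $y$ has density proportional to

$$q(y)\exp\{(1-\theta r_n)y-\theta y^2/(2n)-y^2/n^2\}.$$

Uniformly for $\theta\in[1/2,2]$, its moments converge to those of the density $q_\theta\propto q(y)e^{(1-\theta)y}$. Hence $n(\mathbb EX^2-1)$ converges to twice the mean of $q_\theta$. This mean decreases strictly in $\theta$, and vanishes at $\theta=1$ by Lemma 5.3. So $f_n$ is admissible for large $n$, with $\mu/n\to1$.

The score of $q$ grows at most linearly, so dominated convergence and Lemma 5.3 give $I/n^2\to J$. Therefore $(\tau,\sigma)\to(-1,\sigma_*)$. By continuity, $\hat a_{f_n}\to\hat a_*$ and $\operatorname{eff}_{f_n}(a)\to\operatorname{eff}_*(a)$ for every $a\in(0,1)$. □

The same sequence shows that the constant $J$ in Proposition 5.4 cannot be increased.

**Proof of Corollary 5.2.** We have $\operatorname{eff}_0(0.19)\approx0.9847$ and $\operatorname{eff}_*(0.19)\approx0.9842$. The lower bound follows from Corollary 3.4 and the last column of the table. If $a\le0.19$, constant $f$ has $\operatorname{eff}_f(a)\le\operatorname{eff}_0(0.19)$. If $a\ge0.19$, then $\operatorname{eff}_{f_n}(a)\to\operatorname{eff}_*(a)\le\operatorname{eff}_*(0.19)$. □

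## 6 Modes outside the constraint

Within $\mathcal F_1$, the tilt $\mu$ is at most a constant multiple of $\sqrt I$. Once a mode may lie beyond 1, it can be of the same order as $I$.

**Theorem 6.1** *Fix $r>1$ and $a\in(0,1)$, and let $f\in\mathcal F_r$ be the normal density with mean $r$ and variance $\lambda$. As $\lambda\to0$,*

$$\hat a_f=O(\sqrt\lambda),\qquad\operatorname{eff}_f(a)=O(\sqrt\lambda).$$

*Thus no fixed acceptance rate has relative efficiency bounded away from zero on $\mathcal F_r$.*

**Proof.** The density $p$ is normal with precision $I=\mu+1/\lambda$ and mean $r/(\lambda I)$. Its second moment is 1, so $r^2/(\lambda I)^2+1/I=1$. Hence $\lambda I\to r$ and $\mu/I\to1-1/r$. By (3.2), $|\tau|\le1$ and

$$\sigma\sim2(1-1/r)\sqrt{r/\lambda}.$$

The density of $W'$ is at most $1/(\sigma\sqrt{2\pi})$, so $A(t)\le1/(\sigma t)$. On the other hand $N\le|W|+\sigma|\eta|$, so $A(1)\ge1/(C\sigma)$ for an absolute constant $C$ and all $\sigma\ge1$.

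If $A(t)=a$, then $t\le1/(a\sigma)$, and so $\operatorname{eff}_f(a)\le t^2a/A(1)\le C/(a\sigma)$. At the optimum, $\hat t/\sigma\ge\hat t^{\,2}A(\hat t)\ge A(1)$. Thus $\hat t\ge1/C$ and $\hat a_f\le C/\sigma$. □

## 7 Summary

The interval singled out by the simulations of Neal and Roberts (2007) marks a true threshold. For admissible $f$ with modes in $[-1,1]$, the rate 0.234 need not be optimal. However, its worst-case loss of limiting first-order efficiency is only about 6.4%, and tuning to 0.19 reduces this to below 1.7%. On any larger symmetric interval, every fixed rate can lose an arbitrarily large factor. For densities that are unimodal about 0 the loss at 0.234 is below 0.7%, which is consistent with the close agreement that they observed between the $t_5$ and uniform targets.

These results concern isotropic Gaussian proposals in stationarity, with $d\to\infty$ for each fixed $f$ and $l$. We have not proved a diffusion limit or bounds in finite dimension. For $0<r<1$, the infima over $\mathcal F_r$ lie between those of Theorems 4.1 and 5.1, and converge to the latter as $r\uparrow1$. Their exact values remain open.
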